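\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Ac}{\mathfrak{A}}
\newcommand{\SA}{\mathfrak{Z}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\innerp}[2]{\langle #1\mid #2\rangle_{\Hi}}
\DeclareMathOperator{\vecinf}{\mathbf{inf}}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\expect}{\mathbb{E}}

\title{The Price of Contraction in Nonparametric Bellman Mappings:
Minimax Bounds on the Suboptimality of Greedy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds what is lost by requiring a nonparametric Bellman mapping to be a contraction in a reproducing kernel Hilbert space. The setting is that of finite Markov decision processes with $m\geq2$ actions, discount factor $\alpha$, and one-step losses in $[0,1]$. The kernel and all free parameters may be tuned to the true transition probabilities, but not to the one-step loss. A design is judged only by the greedy policy of its fixed point. For $m\geq3$, no design with contraction modulus $\beta$ improves on the worst-case suboptimality $\alpha/(1-\alpha)$ of the myopic policy by more than $O(1+\log\frac{1}{1-\beta})$, however long the horizon. For $m=2$, the bound has an extra term $O(\log\frac1{1-\alpha})$. For fixed $\alpha,\beta\in(0,1)$ and large $m$, the best improvement is of exact order $m^{-1/2}$, and lowering the discount factor attains this order. A second result admits every modulus below one, any linear preprocessing of the one-step loss, and any linear preconditioner. The minimax suboptimality is then zero if and only if $\alpha\leq m^{-1/2}$. For fixed $m$, it is of order $1/(1-\alpha)$ as $\alpha\to1$.
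\end{abstract}

\section{Introduction}

\subsection{Motivation: Contraction in a Hilbert norm}

The classical Bellman mapping (B-Map) of reinforcement learning (RL) is a contraction in the sup-norm for every discount factor $\alpha\in(0,1)$~\cite{bertsekas}. To gain an inner product, Akiyama, Vu, and Slavakis~\cite{avs} place Q-functions in a reproducing kernel Hilbert space (RKHS) $\Hi$ and propose the B-Map
\begin{equation}\label{eq:avs}
T_g(Q)\coloneqq g+\alpha\sum\nolimits_{i=1}^{N_{\mathrm{av}}}\inf\nolimits_{a}Q(s_i^{\mathrm{av}},a)\cdot\psi_i\,.
\end{equation}
Here $g$ is the one-step loss. The user chooses the kernel, the states $s_i^{\mathrm{av}}$, and the functions $\psi_i\in\Hi$. By~\cite[Thm.~2]{avs}, the Lipschitz constant of $T_g$ is at most
\begin{equation}\label{eq:beta}
\alpha\bigl(\norm{\mathbf K_\Psi}_2\,\sup\nolimits_\mu\norm{\mathbf K_\mu^{\mathrm{av}}}_2\bigr)^{1/2},
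\end{equation}
where $\mathbf K_\Psi$ is the Gram matrix of the $\psi_i$, and $\mathbf K^{\mathrm{av}}_\mu$ is the kernel matrix of the pairs $(s_i^{\mathrm{av}},\mu(s_i^{\mathrm{av}}))$ under a policy $\mu$. The consistency theorem and the policy-iteration bound of that paper~\cite[Thms.~4 and~6]{avs} assume that~\eqref{eq:beta} stays below a constant smaller than one.

One may hope to meet this assumption at no cost, by a better kernel or better $\psi_i$. The hope is reasonable because a design need not approximate the classical B-Map, or even its fixed point. An agent uses only the minimizing actions of a Q-function, and very different Q-functions can share those. This paper asks how good the resulting \emph{policy} can be once all the freedom in~\eqref{eq:avs} is used, subject only to contraction.

\subsection{Contributions}

All results concern finite state spaces and $m\geq2$ actions, in the worst case over environments and over one-step losses with values in $[0,1]$. A design may depend on $\alpha$ and on the transition probabilities, but not on $g$.

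\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item At a fixed contraction modulus $\beta$, B-Maps~\eqref{eq:avs} are little better than the myopic rule, which minimizes $g$ alone. For $m\geq3$, their gain over that rule is $O(1+\log\frac1{1-\beta})$, out of a possible $\alpha/(1-\alpha)$. For $m=2$, a term $O(\log\frac1{1-\alpha})$ is added (Theorems~\ref{thm:ring} and~\ref{thm:gain}).

\item For fixed $\alpha,\beta\in(0,1)$ and large $m$, the best gain is of exact order $m^{-1/2}$. Up to a factor that depends only on $\beta$, no design gains more than the classical B-Map with its discount factor lowered to about $\beta/\sqrt m$ (Proposition~\ref{prop:upper} and Theorem~\ref{thm:gain}).

\item The obstruction persists if the modulus may approach one, $g$ may be replaced by any linear image of it, and any linear term in $Q$ may be added. In this larger class, the minimax suboptimality vanishes exactly for $\alpha\leq m^{-1/2}$. For fixed $m$, it grows like $1/(1-\alpha)$ as $\alpha\to1$ (Theorem~\ref{thm:threshold}).
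\end{enumerate}

The lower bounds involve no sampling error, so more data do not remove them. Proofs are collected in the appendices.

\section{Designs of Bellman Mappings}

\subsection{Notation and preliminaries}

An \emph{environment} consists of a finite state space $\St$, the action space $\Ac\coloneqq\{1,\ldots,m\}$, and transition probabilities $\mathbb P(s'\mid s,a)$. Let $\SA\coloneqq\St\times\Ac$, and let $e_s$ and $e_z$ be the indicator functions of $s\in\St$ and $z\in\SA$. For $V\in\Real^{\St}$ and $Q\in\Real^{\SA}$, define
\[
(EV)(s,a)\coloneqq V(s),\qquad
(PV)(s,a)\coloneqq\sum\nolimits_{s'}\mathbb P(s'\mid s,a)V(s'),\qquad
\vecinf(Q)(s)\coloneqq\min\nolimits_aQ(s,a).
\]
A policy is a mapping $\mu\colon\St\to\Ac$, and $(\Pi_\mu Q)(s)\coloneqq Q(s,\mu(s))$. It is \emph{greedy} for $Q$ if $\Pi_\mu Q=\vecinf(Q)$. A randomized policy $p$ assigns a probability vector $p(s,\cdot)$ to each state, and $(\Pi_pQ)(s)\coloneqq\sum_ap(s,a)Q(s,a)$.

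The classical B-Map is $T_g^\diamond(Q)\coloneqq g+\alpha P\vecinf(Q)$. Its fixed point $Q_g^\diamond$ gives the optimal long-term loss $V_g^\diamond\coloneqq\vecinf(Q_g^\diamond)$ and the advantage function $\Adv_g\coloneqq Q_g^\diamond-EV_g^\diamond\geq0$. Let $V_{\mu,g}(s)$ be the expected discounted loss of $\mu$ from state $s$. The \emph{suboptimality} of $\mu$ is
\[
\Sub(\mu,g)\coloneqq\max\nolimits_s\,[V_{\mu,g}(s)-V_g^\diamond(s)]\,.
\]
It is $\frac{2}{1-\alpha}$-Lipschitz in $g$ for the sup-norm, and at most $\frac1{1-\alpha}$ if $g\in[0,1]^{\SA}$. Since $V_{\mu,g}(s)\geq Q_g^\diamond(s,\mu(s))$,
\begin{equation}\label{eq:adv}
\Sub(\mu,g)\geq\Adv_g(s,\mu(s))\,,\qquad\forall s\in\St\,.
\end{equation}

\subsection{Prior art}

Averagers~\cite{gordon} and kernel-based RL~\cite{ormoneit} keep contraction by staying in the sup-norm. For the evaluation of one policy, a Hilbert norm causes no difficulty: the $L^2$-norm of the stationary distribution works for every $\alpha<1$~\cite{tvr}. The proximal B-Maps of~\cite{prox} are also nonexpansive for every $\alpha$, but their constructions depend on the one-step loss and a given policy, or on the current Q-function. Study~\cite{dist} carries~\eqref{eq:avs} over to distributed value iteration.

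Known counterexamples fix an approximation scheme and show that it diverges~\cite{baird}, has no fixed point~\cite{dfvr}, or returns a poor policy~\cite{leeyang}. They leave open whether another choice of features or weights would succeed in the same environment.

The closest results appear to be the stability conditions for linear Q-learning of Melo \emph{et al.}~\cite{melo} and Chen \emph{et al.}~\cite{chen}. These compare $\alpha^2\expect\{\max_aQ^2(s,a)\}$ with $\expect\{Q^2(s,a)\}$. Chen \emph{et al.} observe that their condition cannot hold on the whole space once $\alpha^2\geq1/m$. The number $m^{-1/2}$ is thus known as the limit of a sufficient condition in weighted $L^2$-norms. It is also known that matrices which contract in a common norm need not do so in a common Euclidean norm~\cite{blondel}, and recent analyses of Q-learning use non-quadratic Lyapunov functions~\cite{lee}.

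All these results concern a \emph{given} mapping. They do not exclude a different mapping with the same greedy policies, and such mappings are plentiful. Examples come from loss shaping~\cite{ng}, gap-increasing operators~\cite{bellemare}, and operator splitting~\cite{rakhsha}. The bounds below range over the inner product and the mapping together, and assume nothing about the accuracy of Q-values.

\subsection{Basic and extended designs}

Collecting the terms of~\eqref{eq:avs} that share a state gives
\begin{equation}\label{eq:basic}
T_g(Q)=g+B\vecinf(Q)\,,\qquad BV\coloneqq\sum\nolimits_{s}V(s)\chi_s\,,\qquad
\chi_s\coloneqq\alpha\sum\nolimits_{i\colon s_i^{\mathrm{av}}=s}\psi_i\,.
\end{equation}
As in~\cite{avs}, $g$ must lie in $\Hi$. All $g\in[0,1]^{\SA}$ are considered here, so $\Hi=\Real^{\SA}$. This holds for every strictly positive definite kernel, such as the Gaussian one. Accordingly, a \emph{basic design} is an arbitrary inner product on $\Hi=\Real^{\SA}$ together with an arbitrary linear $B\colon\Real^{\St}\to\Hi$.

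An \emph{extended design} consists of an arbitrary RKHS $\Hi\subset\Real^{\SA}$ and linear mappings $L\colon\Real^{\SA}\to\Hi$, $A\colon\Hi\to\Hi$, and $B\colon\Real^{\St}\to\Hi$. Its B-Map is
\begin{equation}\label{eq:ext}
T_g(Q)\coloneqq Lg+AQ+B\vecinf(Q)\,,
\end{equation}
and again $\chi_s\coloneqq Be_s$. This class contains the kernel ridge estimates of $g$ used in~\cite[Prop.~1(iii)]{avs} and~\cite{dist}, and the advantage-learning operator studied in~\cite{bellemare}. It is closed under linear preconditioning, that is, under replacing $T_g$ by $\Id-G(\Id-T_g)$ for a linear $G$.

The \emph{modulus} of a design $\mathcal D$ is the Lipschitz constant of $T_g$ in $\norm{\cdot}_{\Hi}$, which does not depend on $g$. The design is \emph{contractive} if its modulus is below one. Then $T_g$ has a unique fixed point $Q_g$, which is continuous and positively homogeneous in $g$. Let $\mu_g$ be the greedy policy of $Q_g$, with ties resolved toward the smallest action, and let
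\[
\Sub(\mathcal D)\coloneqq\sup\nolimits_{g\in[0,1]^{\SA}}\Sub(\mu_g,g)\,.
\]
This criterion also covers policy iteration with a fixed design. Indeed, if $Q=Lg+AQ+B\Pi_\mu Q$ and $\mu$ is greedy for $Q$, then $Q=Q_g$.

The two minimax quantities of this study are
\[
\mathcal R(\alpha,\beta,m)\coloneqq\sup\;\inf_{\substack{\mathcal D\text{ basic,}\\ \text{modulus}\,\leq\,\beta}}\Sub(\mathcal D)\,,\qquad
\mathcal R_{\mathrm{ext}}(\alpha,m)\coloneqq\sup\;\inf_{\substack{\mathcal D\text{ extended,}\\ \text{contractive}}}\Sub(\mathcal D)\,,
\]
where the suprema run over all environments with $m$ actions.

\section{Performance Limits of Contractive Designs}

\subsection{What contraction allows}

The benchmark for the lower bounds is the classical B-Map with a smaller discount factor $\lambda$. Its analysis combines the weighted-$L^2$ calculation behind~\cite{melo,chen} with the known cost of lowering the discount factor~\cite{petrik,jiang}.

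\begin{prop}\label{prop:upper}
\textbf{(Lowering the discount factor)} Let $0\leq\lambda\leq\alpha$ and $\lambda\sqrt m<\beta<1$. Every environment admits a B-Map~\eqref{eq:avs} for which~\eqref{eq:beta} is at most $\beta$ and
\[
\Sub(\mathcal D)\leq\frac{\alpha}{1-\alpha}-\frac{\lambda}{1-\lambda}\,.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The choice $\lambda=0$ gives the myopic rule $Q_g=g$. The lower bounds below use only the true modulus, whereas Proposition~\ref{prop:upper} controls the larger number~\eqref{eq:beta}. Hence the bounds on $\mathcal R$ hold with either of the two in its definition.

\subsection{Ring environments}

Fix integers $q\geq2$ and $R>M\geq1$. A state of the deterministic environment $\mathcal E(q,M,R)$ is a clock $t\in\mathbb Z/R\mathbb Z$ together with the last $M$ actions. Each action $a\in\{1,\ldots,q\}$ is a \emph{move}:
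\[
(t;\,y_1,\ldots,y_M)\longmapsto(t+1;\,y_2,\ldots,y_M,a)\,.
\]
This is a de~Bruijn graph unrolled along a ring, with $Rq^M$ states. Environment $\mathcal E^+(q,M,R)$ has one more action, \emph{rest}, which leaves the state unchanged.

Write $sw$ for the state reached from $s$ by a word $w$ of moves, and $|w|$ for the length of $w$. The clock separates words of different lengths, and the stored actions separate words of equal length. Therefore
\begin{equation}\label{eq:unique}
w\neq w',\quad |w|\leq M,\quad |w'|<R\quad\Longrightarrow\quad sw\neq sw'\,.
\end{equation}
An agent that takes one wrong move toward a nearby target must thus travel around the whole ring before it can reach that target.

For $1\leq K\leq M$ and a state $r$, let $U_r$ be the set of the $q^K$ states from which $r$ is reached in $K$ moves. The required word consists of the last $K$ actions stored in $r$. Its first letter is denoted by $b_r$.

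\subsection{Designs with a given modulus}

\begin{thm}\label{thm:ring}
\textbf{(Lower bounds in ring environments)} Let $\mathcal D$ be a basic design with modulus at most $\beta\in[0,1)$. For integers $K,\ell\geq1$, set
\[
\epsilon_K\coloneqq\frac{2\beta}{(1-\beta)\sqrt{(q-1)q^{K-1}}}\,.
\]
\begin{enumerate}[label=\textbf{(\roman*)}]
\item If the environment is $\mathcal E^+(q,K,R)$ and $\epsilon_K\leq1$, then
\[
\Sub(\mathcal D)\geq\frac{\alpha^K-\alpha^R}{1-\alpha}-\epsilon_K\,.
\]
\item If the environment is $\mathcal E(q,K+\ell,R)$ and $\ell\epsilon_K\leq1$, then
\[
\Sub(\mathcal D)\geq\frac{\alpha^K-\alpha^{K+\ell}-\alpha^R}{1-\alpha}-\ell\epsilon_K\,.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ring}.
\end{IEEEproof}

The idea of (i) is as follows. If resting at $r$ becomes free of charge, then all $q^K$ states of $U_r$ should head for $r$. The news enters the fixed point only through the function $\chi_r$. In a Hilbert norm, the action gaps that it creates must share one squared-norm budget. Some gap is therefore small, and a small change of $g$ reverses that decision.

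With $\beta=0$, the theorem shows that the worst-case suboptimality of the myopic rule is exactly $\alpha/(1-\alpha)$. The next result measures all designs against this value.

\begin{thm}\label{thm:gain}
\textbf{(Gain over the myopic rule)} Let $0<\beta<1$ and $\beta/\sqrt m\leq\alpha<1$, and define
\[
\Gamma\coloneqq\frac{\alpha}{1-\alpha}-\mathcal R(\alpha,\beta,m)\,.
\]
Then $\Gamma\geq\beta/(\sqrt m-\beta)$. Moreover:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item If $m\geq3$ and $\eta\coloneqq2\beta/[(1-\beta)\sqrt{m-2}\,]$, then
\[
\Gamma\leq\begin{cases}\eta\,,&\eta\leq1\,,\\ 2+2\log_{m-1}\eta\,,&\eta>1\,.\end{cases}
\]
\item If $m=2$, then $\Gamma\leq5+2\log_2\dfrac1{(1-\alpha)^2(1-\beta)}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:gain}.
\end{IEEEproof}

For $m\geq3$ and $\eta\leq1$, the two bounds agree within the factor $2\sqrt3/(1-\beta)$. The bound in (i) does not involve $\alpha$.

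The contrast with the sup-norm is large. There, modulus $\beta=\alpha$ is compatible with an optimal policy. In a Hilbert norm, the same modulus forces
\[
\mathcal R(\alpha,\alpha,m)\geq\frac1{1-\alpha}-O\Bigl(\log\frac1{1-\alpha}\Bigr)\qquad(\alpha\to1)\,,
\]
while no policy at all has suboptimality above $1/(1-\alpha)$. To halve this trivial bound, $1-\beta$ must be exponentially small in $1/(1-\alpha)$.

\subsection{Extended designs with any modulus}

Theorem~\ref{thm:gain} leaves two possible remedies. The modulus could be extremely close to one, and a linear mapping $L$ could pass the news of a cheap state directly to its predecessors. The next theorem shows that the two together still fall short of optimality.

\begin{thm}\label{thm:threshold}
\textbf{(Threshold for optimal policies)} Let $m\geq2$.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item For every $\alpha\in(m^{-1/2},1)$, there are $K$, $R$, and $\delta>0$ such that $\Sub(\mathcal D)\geq\delta$ for every contractive extended design $\mathcal D$ in $\mathcal E(m,K,R)$.
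\item $\mathcal R_{\mathrm{ext}}(\alpha,m)=0$ if and only if $\alpha\leq m^{-1/2}$.
\item The function $\alpha\mapsto(1-\alpha)\mathcal R_{\mathrm{ext}}(\alpha,m)$ is nondecreasing. For every $\alpha_0\in(m^{-1/2},1)$, there is $c=c(\alpha_0,m)>0$ such that
\[
c\leq(1-\alpha)\mathcal R_{\mathrm{ext}}(\alpha,m)\leq\frac{\alpha-m^{-1/2}}{1-m^{-1/2}}\,,\qquad\forall\alpha\in[\alpha_0,1)\,.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

The proof first shows that a design with nearly optimal policies must encode the transition probabilities, up to an unknown positive scaling of each state-action pair. It then shows that no such scaling is compatible with contraction.

The theorem also covers the case where $\Id-T_g$ is merely strongly monotone. For a small $\rho>0$, the mapping $\Id-\rho(\Id-T_g)$ is then a contraction of the form~\eqref{eq:ext} with the same fixed point. In particular, in the environments of (i), no linear preconditioner makes $\Id-T_g^\diamond$ strongly monotone on $\Real^{\SA}$.

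\section{Numerical Values of the Bounds}

The tests in~\cite{avs} use five actions, for which the threshold of Theorem~\ref{thm:threshold} is $5^{-1/2}\approx0.447$. Both nonzero discount factors used there, $0.75$ and $0.9$, exceed it. Table~\ref{tab} evaluates Theorem~\ref{thm:ring}(i), with $R\to\infty$, and Proposition~\ref{prop:upper} for five actions. These are worst-case values. They do not describe the particular adaptive-filtering environment of~\cite{avs}.

\begin{table}[h]
\centering
\caption{Bounds on $\mathcal R(\alpha,\beta,5)$, rounded outward}\label{tab}
\begin{tabular}{cccccc}
\hline
$\alpha$&$\beta$&$K$&Lower bound&Upper bound&Myopic rule\\
\hline
0.9&0.4&1&8.23&8.79&9\\
0.9&0.9&5&5.25&8.33&9\\
0.99&0.99&8&91.3&98.3&99\\
0.999&0.999&12&987.5&998.2&999\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

For designs that do not depend on the one-step loss, contraction in an RKHS limits the worst-case quality of the greedy policy. At a fixed modulus and a long horizon, B-Maps~\eqref{eq:avs} are nearly as suboptimal as the myopic rule. With any modulus below one and any linear preprocessing or preconditioning, near-optimality in all finite environments is possible exactly for $\alpha\leq m^{-1/2}$.

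A general guarantee beyond these limits must restrict the environment or the losses, or leave the class~\eqref{eq:ext}. For example, it may change the norm with the policy or add dual variables. It may also let the samples depend on $g$, as the online algorithm of~\cite{avs} does.

Two questions remain open. The first is whether the logarithmic growth of the bound in Theorem~\ref{thm:gain}, as $\beta\to1$, can be attained. The second is the size of the constant $c$ in Theorem~\ref{thm:threshold}, which is shown here only to be positive.

\appendices

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Choose $\vartheta\in(0,1)$ with $\lambda^2m/\vartheta\leq\beta^2$. Let $\bar P$ be the transition matrix of the uniformly random policy. The positive vector $\nu^\intercal\coloneqq\mathbf 1^\intercal\sum_{k\geq0}(\vartheta\bar P)^k$ satisfies $\vartheta\nu^\intercal\bar P=\nu^\intercal-\mathbf 1^\intercal$. Hence
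\begin{equation}\label{eq:nu}
\sum\nolimits_{s,a}\nu(s)\,\mathbb P(s'\mid s,a)<\frac m\vartheta\,\nu(s')\,,\qquad\forall s'\in\St\,.
\end{equation}
These inequalities are strict and homogeneous, so $\nu$ may be replaced by a vector of positive integers that satisfies them.

Let $\norm Q_{\Hi}^2\coloneqq\sum_{s,a}\nu(s)Q^2(s,a)$. The kernel is diagonal, with entries $1/\nu(s)$. List each state $s$ exactly $\nu(s)$ times among the $s_i^{\mathrm{av}}$, and set
\[
\psi_i\coloneqq\frac{\lambda}{\alpha\,\nu(s_i^{\mathrm{av}})}\,\mathbb P(s_i^{\mathrm{av}}\mid\cdot\,)\,.
\]
Then $T_g(Q)=g+\lambda P\vecinf(Q)$. Each $\mathbf K_\mu^{\mathrm{av}}$ is block diagonal, with blocks $\mathbf 1\mathbf 1^\intercal/\nu(s)$ of size $\nu(s)$, so its norm is one.

Given coefficients $(c_i)$, let $\bar c(s)$ be their mean over the copies of $s$. Jensen's inequality and~\eqref{eq:nu} give
\[
\Bigl\lVert\alpha\sum\nolimits_ic_i\psi_i\Bigr\rVert_{\Hi}^2=\lambda^2\norm{P\bar c}_{\Hi}^2
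\leq\frac{\lambda^2m}{\vartheta}\sum\nolimits_s\nu(s)\bar c^{\,2}(s)\leq\beta^2\sum\nolimits_ic_i^2\,.
\]
Thus $\alpha^2\norm{\mathbf K_\Psi}_2\leq\beta^2$, and~\eqref{eq:beta} is at most $\beta$.

Finally, fix a starting state. Let $d_t\leq1$ be the expected one-step loss of $\mu_g$ at time $t$, minus that of an optimal policy for discount factor $\alpha$. Since $\mu_g$ is optimal for discount factor $\lambda$, $\sum_t\lambda^td_t\leq0$. Therefore
\[
\sum\nolimits_{t\geq0}\alpha^td_t\leq\sum\nolimits_{t\geq1}(\alpha^t-\lambda^t)d_t\leq\frac\alpha{1-\alpha}-\frac\lambda{1-\lambda}\,.
\]

\section{Proof of Theorem~\ref{thm:ring}}\label{app:ring}

\begin{lemma}\label{lem:basic}
Every basic design $\mathcal D$ with modulus at most $\beta<1$ has the following properties.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item For all $X\in\Hi$ and all policies $\mu,\mu'$,
\[
\sum\nolimits_s[X(s,\mu(s))-X(s,\mu'(s))]^2\,\norm{\chi_s}_{\Hi}^2\leq4\beta^2\norm X_{\Hi}^2\,.
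\]
\item For all $g,g'$, the function $X\coloneqq(Q_{g'}-g')-(Q_g-g)$ satisfies
\[
(1-\beta)\norm X_{\Hi}\leq\sum\nolimits_s\max\nolimits_a|(g'-g)(s,a)|\,\norm{\chi_s}_{\Hi}\,.
\]
\item If $\vecinf(Q_g+Y)=\vecinf(Q_g)$, then $Q_{g+Y}=Q_g+Y$.
\item If $g\in[0,1]^{\SA}$ and $\mu$ is any greedy policy for $Q_g$, then $\Sub(\mathcal D)\geq\Sub(\mu,g)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Every policy $\mu''$ is the only greedy policy of some $Q\in\Real^{\SA}$. Near that $Q$, the mapping $T_g$ is affine with linear part $B\Pi_{\mu''}$. Hence $\norm{B\Pi_{\mu''}X}_{\Hi}\leq\beta\norm X_{\Hi}$.

Now let $\mu''(s)$ be $\mu(s)$ or $\mu'(s)$, according to independent fair coins. Then $B\Pi_{\mu''}X=\sum_sX(s,\mu''(s))\chi_s$ is a sum of independent vectors. Its variance is one quarter of the left-hand side in (i), and its second moment is at most $\beta^2\norm X_{\Hi}^2$.

(ii) The fixed-point equations give
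\[
X=B\bigl[\vecinf(Q_g+X+g'-g)-\vecinf(Q_g+X)\bigr]+\bigl[T_g(Q_g+X)-T_g(Q_g)\bigr]\,.
\]
The norm of the first term is at most the right-hand side in (ii). The norm of the second is at most $\beta\norm X_{\Hi}$.

(iii) Substitute $Q_g+Y$ into~\eqref{eq:basic}.

(iv) Let $Y(s,a)$ equal $0$ if $a=\mu(s)$, and $\varepsilon>0$ otherwise. By (iii) and homogeneity, $\mu$ is the only greedy policy of the fixed point for the loss $(g+Y)/(1+\varepsilon)\in[0,1]^{\SA}$. Let $\varepsilon\to0$.
\end{IEEEproof}

The two parts of the theorem are proved together, with $\ell\coloneqq1$ in part (i). To each state $r$, attach $\ell$ \emph{free} state-action pairs. In part (i), the only free pair is $(r,\text{rest})$. In part (ii), let $\sigma$ be the permutation of $\St$ obtained by playing the oldest stored action $y_1$. The free pairs are then the states $r,\sigma(r),\ldots,\sigma^{\ell-1}(r)$, each with its oldest stored action.

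Let $g_0\equiv1$. Let $g_r$ equal $0$ on the free pairs of $r$ and $1$ elsewhere, and set
\[
X_r\coloneqq(Q_{g_r}-g_r)-(Q_{g_0}-g_0)\,.
\]
Every state carries a free pair for exactly $\ell$ values of $r$. Hence Lemma~\ref{lem:basic}(ii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:source}
\sum\nolimits_r\norm{X_r}_{\Hi}^2\leq\frac{\ell^2}{(1-\beta)^2}\sum\nolimits_s\norm{\chi_s}_{\Hi}^2\,.
\end{equation}

For each $s$, let $a_s$ minimize $Q_{g_0}(s,\cdot)$ among the $q$ moves. Call $(s,r)$ \emph{admissible} if $s\in U_r$ and $b_r\neq a_s$. By~\eqref{eq:unique}, each $s$ belongs to exactly $(q-1)q^{K-1}$ admissible pairs. Let $\Delta(s,r)\coloneqq X_r(s,a_s)-X_r(s,b_r)$. Apply Lemma~\ref{lem:basic}(i) to $X_r$, with the policies $s\mapsto a_s$ and $s\mapsto b_r$. Summing over $r$ and using~\eqref{eq:source} yields
\[
\sum_{(s,r)\text{ admissible}}\Delta^2(s,r)\,\norm{\chi_s}_{\Hi}^2\leq\frac{4\beta^2\ell^2}{(1-\beta)^2}\sum\nolimits_s\norm{\chi_s}_{\Hi}^2\,.
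\]
So some admissible pair has $|\Delta(s,r)|\leq\ell\epsilon_K$. This remains true if all $\chi_s$ vanish, because then all $X_r$ vanish. Fix such a pair.

The states that carry free pairs of $r$ are reached from $s$ by nonempty words of length at most $M$ that start with $b_r$. By~\eqref{eq:unique}, $s$ is not one of them. Hence $g_r$ and $g_0$ agree at $s$, and the choice of $a_s$ gives
\[
Q_{g_r}(s,a_s)-Q_{g_r}(s,b_r)=Q_{g_0}(s,a_s)-Q_{g_0}(s,b_r)+\Delta(s,r)\leq\ell\epsilon_K\,.
\]
If $b_r$ minimizes $Q_{g_r}(s,\cdot)$, let $\zeta$ be the left-hand side of this display. Otherwise let $\zeta\coloneqq0$. In both cases $0\leq\zeta\leq\ell\epsilon_K\leq1$, so
\[
g\coloneqq g_r-\zeta e_{(s,a_s)}\in[0,1]^{\SA}\,.
\]
By Lemma~\ref{lem:basic}(iii), $Q_g=Q_{g_r}-\zeta e_{(s,a_s)}$. In both cases, $Q_g$ has a greedy policy $\mu$ with $\mu(s)\neq b_r$.

Start $\mu$ at $s$. If it rests, it pays $1$ forever. Otherwise its first move differs from $b_r$. By~\eqref{eq:unique}, it then meets neither $s$ nor a free pair at times $1,\ldots,R-1$. Either way,
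\[
V_{\mu,g}(s)\geq\frac{1-\alpha^R}{1-\alpha}-\ell\epsilon_K\,.
\]
On the other hand, an agent can move to $r$ and then use the free pairs. This gives $V_g^\diamond(s)\leq(1-\alpha^K)/(1-\alpha)$ in part (i), and $V_g^\diamond(s)\leq(1-\alpha^K+\alpha^{K+\ell})/(1-\alpha)$ in part (ii). Subtraction and Lemma~\ref{lem:basic}(iv) complete the proof.

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

The lower bound on $\Gamma$ follows from Proposition~\ref{prop:upper} with $\lambda\uparrow\beta/\sqrt m$. The upper bounds use Theorem~\ref{thm:ring} with $R\to\infty$, together with $(\alpha-\alpha^K)/(1-\alpha)\leq K-1$.

(i) Take $q=m-1$, so that $\epsilon_K=\eta q^{-(K-1)/2}$. Theorem~\ref{thm:ring}(i) gives $\Gamma\leq K-1+\epsilon_K$ whenever $\epsilon_K\leq1$. Choose $K=1$ if $\eta\leq1$, and $K=1+\lceil2\log_q\eta\rceil$ otherwise.

(ii) Take $q=2$, $H\coloneqq1/(1-\alpha)$, and $\ell\coloneqq\lceil H\ln H\rceil$. Then $H\alpha^\ell\leq1$ and $1\leq\ell\leq H^2$. For $K\coloneqq1+\lceil2\log_2(2\ell/(1-\beta))\rceil$, one has $\ell\epsilon_K\leq1$. Theorem~\ref{thm:ring}(ii) then gives
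\[
\Gamma\leq(K-1)+2\leq5+2\log_2\frac{H^2}{1-\beta}\,.
\]

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Choice of the environment}

Let $\alpha\sqrt m>1$. Choose $\tau\in(0,1/m]$ so small that $\theta\coloneqq1-(m-1)\tau$ satisfies $\alpha\theta\sqrt m>1$. Then choose $K$, and afterwards $R>K$, such that
\begin{equation}\label{eq:KR}
(\alpha\theta\sqrt m)^K>\frac{2\pi}{\tau^3}\,,\qquad
\frac{(m-1)\alpha^R}{1-\alpha}<\Bigl(m-\sqrt m-\frac12\Bigr)(\alpha\theta)^K\,.
\end{equation}
This is possible because $m-\sqrt m>1/2$. The environment is $\mathcal E(m,K,R)$, and $C_0\coloneqq E-\alpha P$.

For $r=(t;y_1,\ldots,y_K)$, define a randomized policy $u_r$ that steers toward $r$. At clock $t-K+j-1$, $1\leq j\leq K$, it plays $y_j$ with probability $\theta$ and each other action with probability $\tau$. At all other clocks it is uniform. All its entries lie in $[\tau,1]$.

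\begin{lemma}\label{lem:steer}
There is a neighborhood $\mathcal O$ of $C_0$ in $\Real^{\SA\times\St}$ with the following property. For all $C\in\mathcal O$ and $r\in\St$, the equation $\Pi_{u_r}Cx=e_r$ has a solution $x$ with
\begin{equation}\label{eq:h}
\sum\nolimits_a(Cx)(s,a)>\tfrac12(\alpha\theta)^K\,,\qquad\forall s\in U_r\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The matrix $\Pi_{u_r}C_0=\Id-\alpha\Pi_{u_r}P$ is invertible, and there are finitely many strict inequalities. It is therefore enough to treat $C=C_0$. In that case $x(s)\geq0$ is the expected discounted number of visits to $r$ from $s$ under $u_r$.

Let $s\in U_r$. Then $x(s)\geq(\alpha\theta)^K$. Also $x(s)\geq\alpha\theta\,x(sb_r)$, so $\alpha x(sb_r)\leq\sqrt m\,x(s)$. For $a\neq b_r$, \eqref{eq:unique} gives $\alpha x(sa)\leq\alpha^R/(1-\alpha)$. Hence
\[
\sum\nolimits_a(C_0x)(s,a)=m\,x(s)-\alpha\sum\nolimits_ax(sa)\geq(m-\sqrt m)(\alpha\theta)^K-\frac{(m-1)\alpha^R}{1-\alpha}\,,
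\]
and~\eqref{eq:KR} gives~\eqref{eq:h}.
\end{IEEEproof}

\subsection{Structure of nearly optimal designs}

Suppose that a contractive extended design has $\Sub(\mathcal D)<\delta\leq1/12$. A contradiction will follow once $\delta$ is small enough, in terms of $\alpha$ and the environment only. Let
\[
Y_g\coloneqq Q_g-E\vecinf(Q_g)\geq0
\]
be the action gaps of the design. The first step shows that exact ties of the true problem can be reproduced by the design after a small change of the loss.

\begin{lemma}\label{lem:ties}
Let $g\in[0,3/4]^{\SA}$ be such that $\Adv_g$ takes no value in $(0,\delta)$. Then there is $\tilde g$ with $\norm{\tilde g-g}_\infty\leq\delta$ such that $Y_{\tilde g}$ vanishes wherever $\Adv_g$ does.
\end{lemma}

\begin{IEEEproof}
Let $\Ac_s\coloneqq\{a\mid\Adv_g(s,a)=0\}$. On the zero-sum vectors of $\Real^{\Ac_s}$, the oscillation $\max-\min$ is a norm. Let $\mathcal K_s$ be its closed ball of radius $\delta$.

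For $y=(y_s)\in\prod_s\mathcal K_s$, obtain $g_y\in[0,1]^{\SA}$ from $g$ by adding $y_s(a)-\min y_s$ at each $(s,a)$ with $a\in\Ac_s$. The added function is nonnegative and vanishes at an optimal action of every state. Hence the optimal long-term loss does not change, and
\[
\Adv_{g_y}=\Adv_g+g_y-g\,.
\]
Let $d_s(y)$ be the restriction of $Q_{g_y}(s,\cdot)$ to $\Ac_s$, minus its mean. Map each $y_s$ to the radial retraction of $y_s-d_s(y)$ onto $\mathcal K_s$. This is a continuous self-mapping of $\prod_s\mathcal K_s$, so it has a fixed point $y$ by Brouwer's theorem.

At this point, for each $s$, one of two cases holds. Either $d_s(y)=0$, or $y_s$ has oscillation $\delta$ and $d_s(y)$ is a negative multiple of $y_s$.

By~\eqref{eq:adv}, the action $\mu_{g_y}(s)$ has advantage below $\delta$. So it lies in $\Ac_s$, and it minimizes $d_s(y)$. In the second case it would maximize $y_s$ and have advantage exactly $\delta$, which is impossible. Thus $d_s(y)=0$ for every $s$, and all actions of $\Ac_s$ minimize $Q_{g_y}(s,\cdot)$. Take $\tilde g\coloneqq g_y$.
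\end{IEEEproof}

For a randomized policy $p$, define $J_p\coloneqq\Id-A-B\Pi_p$ on $\Hi$.

\begin{lemma}\label{lem:rigid}
If $\delta$ is small enough, there are $C\in\mathcal O$ and positive numbers $(\gamma_z)_{z\in\SA}$ such that:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item For every $x\in\Real^{\St}$, there are $X\in\Hi$ and $V\in\Real^{\St}$ with
\[
X=AX+BV\,,\qquad(X-EV)(z)=\gamma_z\,(Cx)(z)\,,\quad\forall z\in\SA\,.
\]
\item $\innerp{X}{J_pX}>0$ for all randomized policies $p$ and all nonzero $X\in\Hi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the linear space
\[
\mathcal G\coloneqq\{(g,\,X-EV)\mid g\in\Real^{\SA},\ X\in\Hi,\ V\in\Real^{\St},\ X=Lg+AX+BV\}\,.
\]
It contains $(g,Y_g)$ for every $g$. Conversely, if $(g,0)\in\mathcal G$, then the corresponding $X=EV$ is the fixed point of $T_g$, so $Y_g=0$.

Let $\bar g\equiv1/2$. The losses $\bar g$, $\bar g+\frac14e_z$, and $\bar g+\frac14C_0e_s$ take values in $[1/4,3/4]$. Their advantage functions are $0$, $\frac14e_z$, and $0$, respectively. The last is a shaped loss~\cite{ng}, whose optimal Q-function is $\frac1{2(1-\alpha)}+\frac14Ee_s$.

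Apply Lemma~\ref{lem:ties} to each of these losses. The first gives $(\tilde g_0,0)\in\mathcal G$ with $\norm{\tilde g_0-\bar g}_\infty\leq\delta$. Subtracting this pair from the others and multiplying by four gives
\[
(\tilde e_z,\gamma_ze_z)\in\mathcal G\,,\qquad(\tilde c_s,0)\in\mathcal G\,,
\]
where $\gamma_z\geq0$, $\norm{\tilde e_z-e_z}_\infty\leq8\delta$, and $\norm{\tilde c_s-C_0e_s}_\infty\leq8\delta$.

Suppose that $\gamma_z=0$ for some $z=(s,a)$. Then $(\tilde g_0\pm\frac14\tilde e_z,0)\in\mathcal G$. For both of these losses all actions tie, so the design returns the constant policy $\mu\equiv1$. The losses lie in $[0,1]^{\SA}$, within $3\delta$ of $\bar g\pm\frac14e_z$. However, $\Sub(\mu,\bar g+\frac14e_z)\geq\frac14$ if $a=1$, and $\Sub(\mu,\bar g-\frac14e_z)\geq\frac14$ if $a\neq1$. Hence $\frac14-\frac{6\delta}{1-\alpha}<\delta$, which fails for small $\delta$. So all $\gamma_z$ are positive.

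(i) For small $\delta$, the matrix $[\tilde e_z]_z$ with columns $\tilde e_z$ is invertible, and $C\coloneqq[\tilde e_z]_z^{-1}[\tilde c_s]_s$ lies in $\mathcal O$. The required size of $\delta$ does not depend on the design. By linearity, $\mathcal G$ contains
\[
\sum\nolimits_z(Cx)(z)\,(\tilde e_z,\gamma_ze_z)-\sum\nolimits_sx(s)\,(\tilde c_s,0)=\Bigl(0,\ \sum\nolimits_z\gamma_z(Cx)(z)\,e_z\Bigr)\,,
\]
which is the claim.

(ii) Given a policy $\mu$, add the pairs $(\tilde e_z,\gamma_ze_z)$ over all $z=(s,a)$ with $a\neq\mu(s)$. This shows that some element of $\Hi$ has $\mu$ as its only greedy policy. Near that element, $T_g$ is affine with linear part $A+B\Pi_\mu$, so this linear part has norm below one. This proves the claim for deterministic policies. Every $J_p$ is a convex combination of the $J_\mu$.
\end{IEEEproof}

\subsection{Proof of part (i)}

The numbers $\gamma_z$ may be arbitrarily large or small, so they are absorbed into the policies. For weights $u\in[\tau,1]^{\SA}$, define
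\[
Z_u(s)\coloneqq\sum\nolimits_a\frac{u(s,a)}{\gamma_{(s,a)}}\,,\qquad
p_u(s,a)\coloneqq\frac{u(s,a)}{\gamma_{(s,a)}Z_u(s)}\,.
\]
Write $Z_1$ and $p_1$ for the case $u\equiv1$. Then $\tau Z_1\leq Z_u\leq Z_1$ and $\tau p_1\leq p_u\leq p_1/\tau$.

By Lemma~\ref{lem:rigid}(ii), $\norm{Q}_\circ^2\coloneqq\innerp Q{J_{p_1}Q}$ defines a second Hilbert norm on $\Hi$. If randomized policies satisfy $p\geq\tau p'$, then $p=\tau p'+(1-\tau)p''$ for a randomized policy $p''$. Since $J_p$ is affine in $p$, it follows that
\begin{equation}\label{eq:compare}
\tau\norm Q_\circ^2\leq\innerp Q{J_{p_u}Q}\leq\tau^{-1}\norm Q_\circ^2\,,\qquad\forall Q\in\Hi,\ \forall u\in[\tau,1]^{\SA}\,.
\end{equation}

For each $s$, let $f_s$ maximize $\innerp{\chi_s}{f}$ subject to $\norm f_\circ=1$, and set
\[
\omega_s\coloneqq\innerp{\chi_s}{f_s}/Z_1(s)\geq0\,.
\]
Choose a state $r$ that minimizes $\omega_r$, and let $u\coloneqq u_r$. Take $x$ from Lemma~\ref{lem:steer}, and then $(X,V)$ from Lemma~\ref{lem:rigid}(i). The contradiction comes from an upper and a lower bound on $\norm X_\circ$.

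\emph{Upper bound.} Since $\Pi_uCx=e_r$,
\[
J_{p_u}X=-B\,\Pi_{p_u}(X-EV)=-\chi_r/Z_u(r)\,.
\]
By~\eqref{eq:compare} and $Z_u\geq\tau Z_1$, this gives $\tau\norm X_\circ^2\leq\tau^{-1}\omega_r\norm X_\circ$. Hence
\begin{equation}\label{eq:Xupper}
\norm X_\circ\leq\omega_r/\tau^2\,.
\end{equation}

\emph{Lower bound.} Define the linear functionals $\Lambda_s(Q)\coloneqq(\Pi_{p_1}Q-\Pi_{p_u}Q)(s)$. They vanish on the range of $E$. For $s\in U_r$, one has $(\Pi_uCx)(s)=0$, so~\eqref{eq:h} gives
\begin{equation}\label{eq:Lambda}
Z_1(s)\Lambda_s(X)=\sum\nolimits_a(Cx)(s,a)>\tfrac12(\alpha\theta)^K\,.
\end{equation}
In particular $X\neq0$, and $\omega_r>0$ by~\eqref{eq:Xupper}.

For $I\subset U_r$, let $u^I$ equal $1$ at the states of $I$ and $u$ elsewhere. Then
\[
\innerp Q{J_{p_{u^I}}Q}=\innerp Q{J_{p_u}Q}-\sum\nolimits_{s\in I}\Lambda_s(Q)\innerp{\chi_s}Q\,.
\]
By~\eqref{eq:compare}, all these numbers lie in $[0,\norm Q_\circ^2/\tau]$. Subtracting the smallest from the largest yields
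\begin{equation}\label{eq:cube}
\sum\nolimits_{s\in U_r}\bigl|\Lambda_s(Q)\innerp{\chi_s}Q\bigr|\leq\tau^{-1}\norm Q_\circ^2\,,\qquad\forall Q\in\Hi\,.
\end{equation}

Inequality~\eqref{eq:cube} is now tested on a Gaussian vector, a device taken from the matrix-cube theorem of Ben-Tal and Nemirovski~\cite{btn}. Centered and jointly Gaussian $\xi,\xi'$ satisfy
\begin{equation}\label{eq:gauss}
\expect|\xi\xi'|\geq\tfrac2\pi\bigl(\expect\xi^2\,\expect\xi'^2\bigr)^{1/2}\,.
\end{equation}
Indeed, for unit variances and correlation $\varrho$, polar coordinates give $\expect|\xi\xi'|=\expect|\varrho+\cos\phi|$, with $\phi$ a uniform angle. This is even and convex in $\varrho$, and it equals $2/\pi$ at $\varrho=0$.

Let $N\coloneqq|U_r|=m^K$. With independent standard Gaussian variables $\xi_0$ and $(\xi_s)_{s\in U_r}$, set
\[
Q\coloneqq\xi_0\frac X{\norm X_\circ}+\frac1{\sqrt N}\sum\nolimits_{s\in U_r}\xi_sf_s\,.
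\]
Then $\expect\norm Q_\circ^2=2$. The standard deviation of $\Lambda_s(Q)$ is at least $\Lambda_s(X)/\norm X_\circ$. That of $\innerp{\chi_s}Q$ is at least $Z_1(s)\omega_s/\sqrt N$. Take expectations in~\eqref{eq:cube}, and use~\eqref{eq:Lambda}, \eqref{eq:gauss}, and $\omega_s\geq\omega_r$, to obtain
\[
\frac2\pi\cdot N\cdot\frac{(\alpha\theta)^K\omega_r}{2\sqrt N\,\norm X_\circ}\leq\frac2\tau\,.
\]
Together with~\eqref{eq:Xupper}, this gives $(\alpha\theta\sqrt m)^K\leq2\pi/\tau^3$, contrary to~\eqref{eq:KR}. Part (i) follows.

\subsection{Proof of parts (ii) and (iii)}

Basic designs are extended designs. Proposition~\ref{prop:upper}, with $\lambda\uparrow\min\{\alpha,m^{-1/2}\}$, therefore gives $\mathcal R_{\mathrm{ext}}=0$ for $\alpha\leq m^{-1/2}$, as well as the upper bound in (iii). Together with (i), this proves (ii).

Monotonicity follows by adding self-transitions, as in~\cite{schweitzer}. Let $0<\alpha_0\leq\alpha<1$, and consider any environment $P$. Define
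\[
\vartheta\coloneqq\frac{\alpha_0(1-\alpha)}{\alpha(1-\alpha_0)}\in(0,1]\,,\qquad P'\coloneqq(1-\vartheta)E+\vartheta P\,.
\]
For every policy $\mu$,
\[
\Id-\alpha\Pi_\mu P'=\frac{1-\alpha}{1-\alpha_0}\,(\Id-\alpha_0\Pi_\mu P)\,.
\]
So all long-term losses, and hence all suboptimalities, under $(P',\alpha)$ are $(1-\alpha_0)/(1-\alpha)$ times those under $(P,\alpha_0)$. The set of contractive extended designs depends only on $\St$ and $\Ac$. Therefore
\[
(1-\alpha)\mathcal R_{\mathrm{ext}}(\alpha,m)\geq(1-\alpha_0)\mathcal R_{\mathrm{ext}}(\alpha_0,m)\,.
\]
By (ii), the right-hand side is positive for $\alpha_0>m^{-1/2}$, and it serves as $c$.

\end{document}
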